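# Superconvergence of Kernel/GP Methods for Nonlinear Elliptic PDEs: Doubled Rates without Source Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batlle, Chen, Hosseini, Owhadi and Stuart proved that minimum-norm collocation with a kernel of Sobolev order $s$ solves a stable nonlinear PDE of order $\mu$ with error $O(h^m)$, where $m=s-\mu$ and $h$ is the fill distance. For elliptic problems with smooth solutions and Matérn-type kernels of any real order $s>\mu+d/2$, we improve the $H^\mu$ error to $O(h^{2m}+\delta^{m+1/2})$, up to a logarithm when the two terms coincide. Here $\delta\le h$ is the spacing at the boundary. The equation may be fully nonlinear, and we need neither a source condition nor separated points. In the plane, grading the points toward the boundary doubles the known exponent in the number of points, and no placement does better. For second order Dirichlet problems we also obtain sharp $H^1$ and $L^2$ exponents. The proof rests on a Caccioppoli inequality for the residual.

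## 1. Introduction

The Gaussian process (GP) solver of [5] returns the function of least reproducing kernel Hilbert space (RKHS) norm that satisfies a PDE at finitely many points. Its basic error estimate is due to Batlle et al. [1, Thms. 3.1 and 3.8]. If the RKHS is $H^s(\Omega)$ and the equation is Lipschitz stable, their argument gives

$$\|u^\dagger-u^\star\|_{H^{s-\gamma}(\Omega)}\lesssim h^\gamma,\qquad \gamma\le m=s-\mu, \tag{1.1}$$

where $u^\dagger$ is the computed solution and $u^\star$ the exact one.

This rate cannot be improved uniformly over a ball of the RKHS. Elliptic problems with smooth data, however, have solutions that are smoother than the kernel. Indeed, the planar experiments of [1, Sec. 4.1] show twice the exponent in (1.1). Existing doubling theorems do not explain this, because they impose hidden boundary conditions on $u^\star$. In this article we determine the rates without those conditions.

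### 1.1. Contributions

1. **A two-scale estimate.** Suppose $u^\star\in H^{s+\tau}(\Omega)$ with $1\le\tau\le m$, and let the spacing decrease from $h$ in the interior to $\delta$ at the boundary. Theorem 3.3 replaces $h^\gamma$ in (1.1) by
$$h^{\gamma+\tau}+\delta^{\gamma+1/2},$$
with a logarithm if the two terms coincide. The choice $\delta=h$ covers arbitrary point sets. The method is unchanged, and stability is required only of the linearization at $u^\star$.

2. **Weaker norms.** For second order Dirichlet problems the boundary term improves to $\delta^{s-1/2}$ in $H^1$ and to $\delta^s$ in $L^2$ (Theorem 3.4).

3. **Lower bounds.** Outside a degenerate class of solutions, no set of $M$ points gives an $H^\mu$ error of smaller order than $M^{-2m/d}$ (Theorem 3.6). Graded points attain this order when $d=2$ (Corollary 3.8). The boundary exponents for second order problems are also sharp (Proposition 3.7).

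For a second order Dirichlet problem with a smooth solution, the comparison is as follows.

| Points and norm | Rate from [1] | Rate proved here |
|---|---|---|
| arbitrary, $H^2$ | $h^{s-2}$ | $h^{s-3/2}$ |
| arbitrary, $L^2$ | $h^{s-2}$ | $h^{\min(s,2s-4)}$, with a logarithm if $s=4$ |
| $M$ graded points, $d=2$, $H^2$ | $M^{-(s-2)/2}$ | $M^{-(s-2)}$ |

### 1.2. Related Literature

#### 1.2.1. Kernel Solvers for PDEs

For linear equations, (1.1) goes back to [7, 10]. Work after [1] has treated rough forcing [3], greedy points for linear problems [12], and strong convergence in the RKHS without rates [2]. We use the compactness argument of [2, 5] as a first step.

#### 1.2.2. Superconvergence and Boundary Effects

Schaback [21] doubled the rate of kernel interpolation under the source condition $|\langle u^\star,v\rangle_{\mathcal U}|\lesssim\|v\|_{L^2}$. Sloan and Kaarnioja [22] and Karvonen, Santin and Wenzel [17] extended this to general orthogonal projections, which include linear collocation. Smoothness alone does not imply such conditions. Saturation for interpolation is studied in [25].

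The closest results without a source condition concern approximation of a given function by surface splines. Johnson [16] gained half an order for interpolation. Johnson [15] and Hangelbroek [13] recovered the doubled order by using additional centers near the boundary. Our theorems are counterparts of these results for nonlinear boundary value problems.

#### 1.2.3. Local Estimates

Cutoff and hole-filling arguments are classical for variational problems [9], finite elements [19] and splines [14, 18]. They do not apply directly here, since cutting off the error destroys the collocation constraints. We cut off the residual instead, and solve the PDE to obtain a competitor. We also use Savaré's translation argument [20], which was adapted to fractional operators in [4].

### 1.3. Outline

Section 2 describes the method and the assumptions. Section 3 contains the upper and lower bounds, and Section 4 concludes. Appendices A and B prove the auxiliary estimates.

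## 2. Kernel Methods for Elliptic PDEs

### 2.1. The Collocation Problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded $C^\infty$ domain, and put $\rho(x)=\operatorname{dist}(x,\mathbb R^d\setminus\Omega)$. Consider

$$\mathcal P(u)=f\ \text{ in }\Omega,\qquad \mathcal B(u)=g\ \text{ on }\partial\Omega. \tag{2.1}$$

Here $\mathcal P(u)=P(x,(\partial^\alpha u)_{|\alpha|\le\mu})$, and $\mathcal B$ has finitely many components $B_i(x,(\partial^\alpha u)_{|\alpha|\le\mu_i})$ with $\mu_i<\mu$. The functions $P$ and $B_i$ are smooth in all variables for $x\in\overline\Omega$.

Let $\mathcal U$ be the RKHS on $\Omega$ of a real symmetric kernel $\Psi(x-y)$, with inner product $\langle\cdot,\cdot\rangle$. Given finite sets $X_\Omega\subset\Omega$ and $X_{\partial\Omega}\subset\partial\Omega$, let $u^\dagger$ be any solution of

$$\operatorname*{minimize}_{u\in\mathcal U}\ \|u\|_{\mathcal U}\quad\text{s.t.}\quad \mathcal P(u)=f\text{ on }X_\Omega,\quad \mathcal B(u)=g\text{ on }X_{\partial\Omega}. \tag{2.2}$$

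Define $\mathcal T(u)=(\mathcal P(u)-f,\mathcal B(u)-g)$ and

$$Z^k=\prod_iH^{k+\mu-\mu_i-1/2}(\partial\Omega),\qquad Y^k=H^k(\Omega)\times Z^k.$$

**Assumption 2.1.** The real numbers $s$ and $\tau$ satisfy $m:=s-\mu>d/2$ and $1\le\tau\le m$. Put $n=m+\tau$.

- **(A1)** *(Kernel.)* The function $A(\xi)=1/\widehat\Psi(\xi)$ is smooth, $A(\xi)\ge c(1+|\xi|)^{2s}$, and $|\partial^\alpha A(\xi)|\le C_\alpha(1+|\xi|)^{2s-|\alpha|}$ for all $\alpha$.
- **(A2)** *(Solution.)* The function $u^\star\in H^{s+\tau}(\Omega)$ solves (2.1), and any other solution in $\mathcal U$ has larger $\mathcal U$-norm.
- **(A3)** *(Linearized stability.)* The operator $L=\mathcal P'(u^\star)$ is elliptic on $\overline\Omega$. The operator $\mathcal L=(L,L_\partial):=\mathcal T'(u^\star)$ is an isomorphism $H^{k+\mu}(\Omega)\to Y^k$ for $0\le k\le n$.

Matérn kernels of smoothness $\nu$ satisfy (A1) with $s=\nu+d/2$. Minimizers of (2.2) exist because the feasible set is weakly closed and contains $u^\star$.

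Write $A$ also for the Fourier multiplier. Then $\mathcal U=H^s(\Omega)$, and $\|u\|_{\mathcal U}^2$ is the minimum of $(AU,U)$ over all extensions $U\in H^s(\mathbb R^d)$. If $U$ is the *minimal extension* of $u$, then $\langle u,v\rangle=(AU,V)$ for every extension $V$ of $v$.

**Definition 2.2.** Let $0\le\beta<1/2$, $0<h<1$ and $\delta=h^{1/(1-\beta)}$. The collocation points are *$(h,\beta)$-dense* if

$$\operatorname{dist}(x,X_\Omega)\le h\max(\rho(x),\delta)^\beta\quad(x\in\Omega),\qquad \operatorname{dist}(x,X_{\partial\Omega})\le\delta\quad(x\in\partial\Omega).$$

For $\beta=0$ this says only that both fill distances are at most $h$.

### 2.2. Notation and Standard Facts

Constants in $\lesssim$ may depend on $\Omega$, the PDE, the kernel, $u^\star$, $\beta$ and the Sobolev indices. They do not depend on the points, the minimizer, or the sets and scales introduced below.

For open $D$, let $\|v\|_{k,D}$ be the least $H^k(\mathbb R^d)$ norm of an extension of $v|_D$, and put $\|v\|_k=\|v\|_{k,\Omega}$. Let $G[t]$ be the open $t$-neighborhood of $G$ in $\mathbb R^d$, with $G[0]=G$.

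A function $\zeta$ is *$t$-smooth* if $|\partial^\alpha\zeta|\le c_\alpha t^{-|\alpha|}$ with fixed constants $c_\alpha$. The *$t$-cutoff of $G$* is the indicator of $G[t/2]$ mollified with radius $t/4$. It is $t$-smooth, equals one near $\overline G$, and is supported in $G[t]$.

To *split $V$ at scale $t\le1$* means to write $V=V^{\rm lo}+V^{\rm hi}$ by cutting its Fourier transform at $|\xi|=1/t$. Functions on $\Omega$ are first extended by a fixed Stein extension operator. In norms over $\mathbb R^d$,

$$\|V^{\rm lo}\|_{H^b}\lesssim t^{a-b}\|V\|_{H^a},\qquad \|V^{\rm hi}\|_{H^k}\lesssim t^{a-k}\|V\|_{H^a}\qquad(0\le k\le a\le b). \tag{2.3}$$

We use the following known facts.

- **(F1)** For $b>d/2$, elements of $H^b$ are multipliers on $H^k$ for $0\le k\le b$, and smooth superposition operators are smooth on $H^b$. The Moser estimates
$$\|vw\|_b\lesssim\|v\|_{L^\infty}\|w\|_b+\|w\|_{L^\infty}\|v\|_b,\qquad \|F(\cdot,v)\|_b\le C(\|v\|_{L^\infty})(1+\|v\|_b)$$
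hold for smooth $F$ [24, Ch. 13].
- **(F2)** If $u\in C^{\mu,\alpha}(D)$ for some $\alpha>0$, $\mathcal P'(u)$ is elliptic, and $\mathcal P(u)\in H^n_{\rm loc}(D)$, then $u\in H^{n+\mu}_{\rm loc}(D)$ [24, Ch. 14, §4].
- **(F3)** If $b>(d-1)/2$ and $v\in H^b(\partial\Omega)$ vanishes on a set with fill distance at most $\delta$, where $\delta$ is small, then $\|v\|_{H^a(\partial\Omega)}\lesssim\delta^{b-a}\|v\|_{H^b(\partial\Omega)}$ for $0\le a\le b$. This is [8, Lem. 10] with interpolation.
- **(F4)** If $\Phi\ge0$ is bounded on $[0,1]$ and $\Phi(\sigma)\le\frac12\Phi(\sigma')+B(\sigma'-\sigma)^{-p}$ for all $\sigma<\sigma'$, then $\Phi(0)\le C_pB$ [9, Lem. 1.1].

### 2.3. Constructing Competitors

Let $\mathcal O=\{u:\|u-u^\star\|_s<\omega\}$. The small radius $\omega$ is fixed in Appendix B. A *nearby operator* is one of the form

$$\bar{\mathcal L}=(\bar L,\bar L_\partial)=\int_0^1\mathcal T'(u'+\theta(u-u'))\,d\theta,\qquad u,u'\in\mathcal O.$$

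By (F1), for $0\le k\le m$,

$$\|(\bar{\mathcal L}-\mathcal L)v\|_{Y^k}\lesssim(\|u-u^\star\|_s+\|u'-u^\star\|_s)\|v\|_{k+\mu}. \tag{2.4}$$

For small $\omega$, nearby operators are therefore elliptic and uniformly invertible. Hence

$$\|u-u'\|_{k+\mu}\asymp\|\mathcal T(u)-\mathcal T(u')\|_{Y^k}\qquad(u,u'\in\mathcal O,\ 0\le k\le m). \tag{2.5}$$

The inverse function theorem gives a smooth inverse $\mathcal S$ of $\mathcal T$, defined near $0\in Y^m$ and with values in $\mathcal O$.

The remainder $Q(v)=\mathcal P(u^\star+v)-f-Lv$ is a quadratic form in the derivatives of $v$. Its coefficients are smooth functions of $x$ and of the derivatives of $u^\star$ and $v$ up to order $\mu$. Thus (F1) gives

$$\|Q(v)\|_n\lesssim\|v\|_s\|v\|_{s+\tau}\qquad(\|v\|_s\le1). \tag{2.6}$$

From now on we write

$$e=u^\dagger-u^\star,\qquad E=\|e\|_s,\qquad (r,r_\partial)=\mathcal T(u^\dagger).$$

The residuals $r$ and $r_\partial$ vanish at their collocation points. So for smooth $\chi$, the functions $\mathcal S(\chi r,r_\partial)$ and $\mathcal S(\chi r,0)$ are feasible for (2.2) whenever they are defined.

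If $u_0$ is feasible and $w=u^\dagger-u_0$, minimality gives $\|w\|_{\mathcal U}^2\le-2\langle u_0,w\rangle$. Consequently, for every $u_1\in\mathcal U$,

$$\|w\|_s^2\lesssim\|u_0-u_1\|_s^2+|\langle u_1,w\rangle|. \tag{2.7}$$

## 3. Error Analyses

### 3.1. A Local Inequality for the Residual

The next lemma bounds the last term in (2.7) by a weak norm of $w$. It is proved in Appendix B.

**Lemma 3.1.** Suppose Assumption 2.1 holds and $\omega$ is small enough. Let $0<t\le1$.

(i) For every $v\in\mathcal U$,
$$|\langle u^\star,v\rangle|\lesssim t^{1/2}(\|v\|_s+t^{-\tau}\|v\|_{s-\tau}).$$

(ii) Suppose $G[8t]\subset\Omega$, and $w\in\mathcal U$ satisfies $\bar{\mathcal L}w=(F,0)$ for a nearby operator, with $\operatorname{supp}F\subset\overline G$. Then
$$\|w\|_{s,\Omega\setminus\overline{G[t]}}\lesssim t^{-\tau}\|w\|_{s-\tau},\qquad |\langle u^\star,w\rangle|\lesssim t^{1/2-\tau}\|w\|_{s-\tau}.$$

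(iii) Suppose in addition that $u^\star+z\in\mathcal O$ and $\mathcal P(u^\star+z)=f$ on $G[8t]$. Then
$$\|z\|_{s+\tau,G[6t]}\lesssim t^{-\tau}\|z\|_s,\qquad |\langle z,w\rangle|\lesssim t^{-\tau}\|z\|_s\|w\|_{s-\tau}.$$

This leads to a Caccioppoli inequality in which the collocation points do not appear.

**Proposition 3.2.** Under Assumption 2.1 there is $E_0>0$ with the following property. For arbitrary collocation points, any minimizer with $E\le E_0$, any $0<t\le1$ and any open $G$ with $G[t]\subset\Omega$,

$$\|r\|_{m,G}^2\lesssim(t^{1/2}+E)N,\qquad N:=t^{-\tau}\|r\|_{m-\tau,G[t]}+t^{-m}\|r\|_{0,G[t]}.$$

*Proof.* Put $\Phi(\sigma)=\|r\|^2_{m,G[\sigma t]}$, so that $\Phi\lesssim E^2$. Take an integer $I\ge1$ and $0\le\sigma<\sigma'\le1$, and let $\ell=(\sigma'-\sigma)t/(10I+10)$. We claim that

$$\Phi(\sigma)\le\frac CI\Phi(\sigma')+C(t/\ell)^m(t^{1/2}+E)N, \tag{3.1}$$

with $C$ independent of $I$. The proposition then follows from (F4) on fixing $I\ge2C$.

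If $\ell^{-m}\|r\|_{0,G[t]}>E$, then $E^2\le(t/\ell)^mEN$ and (3.1) holds. Assume the opposite inequality.

For $0\le j\le I$, let $G_j=G[\sigma t+10j\ell]$ and let $\chi_j$ be its $\ell$-cutoff. Lemma A.1 gives $\|\chi_jr\|_m\lesssim E$. The $\ell$-neighborhoods of the supports of $\chi_{j+1}-\chi_j$ lie in $G[\sigma't]$ and overlap at most twice. By Lemma A.1 again, some $j<I$ satisfies

$$\|(\chi_{j+1}-\chi_j)r\|_m^2\lesssim I^{-1}\big(\Phi(\sigma')+(t/\ell)^mEN\big). \tag{3.2}$$

For small $E_0$ we may define

$$u_0=\mathcal S((1-\chi_j)r,r_\partial),\qquad u_1=\mathcal S((1-\chi_{j+1})r,r_\partial),\qquad w=u^\dagger-u_0.$$

The function $u_0$ is feasible. By (2.5), we have $\Phi(\sigma)\le\|\chi_jr\|_m^2\lesssim\|w\|_s^2$ and $\|u_1-u^\star\|_s\lesssim E$. Also $\|u_0-u_1\|_s^2$ obeys the bound in (3.2).

Now $\bar{\mathcal L}w=(\chi_jr,0)$ for a nearby operator, and $\mathcal P(u_1)=f$ on $G_{j+1}\supset G_j[9\ell]$. Apply Lemma 3.1(ii) and (iii) to the set $G_j[\ell]$ at scale $\ell$. Together with (2.5) and Lemma A.1, they give

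$$|\langle u_1,w\rangle|\lesssim(\ell^{1/2}+E)\ell^{-\tau}\|\chi_jr\|_{m-\tau}\lesssim(t^{1/2}+E)(t/\ell)^mN.$$

Inserting these bounds into (2.7) proves (3.1). ∎

### 3.2. The Case of General Elliptic Problems

Define

$$\mathcal R(a,q)=\begin{cases}h^a+\delta^q,&q\ne(1-\beta)a,\\ h^a|\log h|,&q=(1-\beta)a.\end{cases}$$

**Theorem 3.3.** Suppose Assumption 2.1 holds, and fix $0\le\beta<1/2$. There is $h_0>0$ such that, for $h<h_0$, all $(h,\beta)$-dense points and all minimizers of (2.2),

$$\|u^\dagger-u^\star\|_{H^{s-\gamma}(\Omega)}\lesssim\mathcal R\big(\gamma+\tau,\gamma+\tfrac12\big),\qquad 0\le\gamma\le m.$$

*Proof.* **Step 1: convergence.** Consider any sequence of minimizers with $h\to0$. Since $\|u^\dagger\|_{\mathcal U}\le\|u^\star\|_{\mathcal U}$, a subsequence converges weakly in $\mathcal U$ and strongly in $C^\mu(\overline\Omega)$. The limit solves (2.1) and has norm at most $\|u^\star\|_{\mathcal U}$, so it equals $u^\star$. The norms then converge as well, and the convergence is strong. Thus $E\to0$ as $h\to0$, uniformly over points and minimizers.

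**Step 2: interior layers.** After a dilation, which preserves the hypotheses, assume $\rho<1$. Put

$$R_j=2^{-j},\qquad h_j=hR_j^\beta,\qquad \lambda=\tau(1-\beta)-\tfrac12>0,\qquad \theta_j=(h_j/R_j)^\tau=(\delta/R_j)^{\lambda+1/2}.$$

Let $\chi_j$ be the $R_j/2$-cutoff of $\{\rho\ge R_j\}$, so that $\chi_j=0$ for $j\le0$. Put $\psi_j=\chi_j-\chi_{j-1}$, and

$$a_j=\|\psi_jr\|_m,\qquad \bar a_j=\sum_{|i-j|\le2}a_i.$$

If $R_j\ge\delta$, then $h_j\le R_j$. Lemmas A.1 and A.2 then give $\|(1-\chi_j)r\|_m\lesssim E$, and hence $\|\chi_jr\|_m+a_j\lesssim E$.

Let $\kappa\ge4$ be a constant to be chosen, and define $J$ by $\kappa\delta\le R_J<2\kappa\delta$. Until $\kappa$ is fixed, implicit constants are independent of it.

For $1\le j\le J$, take $G=\{3R_j/8<\rho<3R_j\}$ and $t=R_j/8$. On $G[t]$, the residual $r$ equals $\sum_{|i-j|\le2}\psi_ir$. This sum vanishes on $X_\Omega$ and on $\{\rho\ge8R_j\}$. By Lemma A.2, the quantity $N$ in Proposition 3.2 satisfies $N\lesssim\theta_j\bar a_j\lesssim E$. Lemma A.1 gives $a_j^2\lesssim\|r\|_{m,G}^2+N^2$. Therefore

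$$a_j^2\lesssim\theta_j(R_j^{1/2}+E)\,\bar a_j. \tag{3.3}$$

Let $\Theta=\max_{1\le j\le J}(R_j/R_J)^\lambda a_j$. For $1\le j\le J$ we have

$$(R_j/R_J)^\lambda\bar a_j\lesssim\Theta+E,\qquad (R_j/R_J)^\lambda\theta_j\le(\delta/R_j)^{1/2}.$$

Multiplying (3.3) by $(R_j/R_J)^{2\lambda}$ yields

$$\Theta^2\lesssim(\delta^{1/2}+\kappa^{-1/2}E)(\Theta+E). \tag{3.4}$$

**Step 3: the boundary layer.** The function $u_0=\mathcal S(\chi_Jr,0)$ is feasible, and

$$\|u_0-u^\star\|_s\lesssim\sum_{j\le J}a_j\lesssim\Theta.$$

For $w=u^\dagger-u_0$, we obtain from (2.5), Lemma A.2 and (F3) that

$$\|w\|_{s-\tau}\lesssim\|(1-\chi_J)r\|_{m-\tau}+\|r_\partial\|_{Z^{m-\tau}}\lesssim R_J^\tau\|w\|_s.$$

Lemma 3.1(i) with $t=R_J$ gives $|\langle u^\star,w\rangle|\lesssim R_J^{1/2}\|w\|_s$. Then (2.7) with $u_1=u^\star$ gives $\|w\|_s\lesssim R_J^{1/2}+\Theta$. Hence $E\lesssim(\kappa\delta)^{1/2}+\Theta$.

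Combining this with (3.4), we find

$$(\Theta+E)^2\le C\kappa\delta+C\delta^{1/2}(\Theta+E)+C\kappa^{-1/2}(\Theta+E)^2.$$

Fix $\kappa$ so that $C\kappa^{-1/2}\le1/2$. It follows that $\Theta+E\lesssim\delta^{1/2}$, that is,

$$E\lesssim\delta^{1/2},\qquad a_j\lesssim\theta_jR_j^{1/2}\quad(1\le j\le J). \tag{3.5}$$

**Step 4: summation.** For $p\ge0$ put $q=\gamma+p+\frac12$ and

$$\Sigma_{\gamma,p}=\delta^p\|(1-\chi_J)r\|_{m-\gamma}+\sum_{j=1}^JR_j^p\|\psi_jr\|_{m-\gamma}.$$

Lemma A.2 and (3.5) give

$$\Sigma_{\gamma,p}\lesssim\delta^q+\sum_{j=1}^Jh^{\gamma+\tau}R_j^{\,q-(1-\beta)(\gamma+\tau)}\lesssim\mathcal R(\gamma+\tau,q). \tag{3.6}$$

Indeed, the sum is geometric, and its end terms are comparable to $h^{\gamma+\tau}$ and $\delta^q$. Finally, (2.5) and (F3) give $\|e\|_{s-\gamma}\lesssim\Sigma_{\gamma,0}+\delta^\gamma E$. ∎

### 3.3. The Case of Second Order Dirichlet Problems

**Theorem 3.4.** Let $\mu=2$ and $\mathcal B(u)=u|_{\partial\Omega}$. Assume (A1) and (A2). Assume also that $L$ is uniformly elliptic and that its homogeneous Dirichlet problem has only the zero solution in $H^s(\Omega)$. Then (A3) holds. For small $h$ and $(h,\beta)$-dense points, every minimizer satisfies

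$$\|e\|_{H^2}\lesssim\mathcal R(n,s-\tfrac32),\qquad \|e\|_{H^1}\lesssim\mathcal R(n,s-\tfrac12),\qquad \|e\|_{L^2}\lesssim\mathcal R(n,s),$$

where $n=s-2+\tau$.

*Proof.* **Verification of (A3).** The coefficients of $L=a_{ij}\partial_{ij}+b_i\partial_i+c$ lie in $H^n\subset C^1(\overline\Omega)$. Freezing coefficients gives

$$\|v\|_{k+2}\lesssim\|\mathcal Lv\|_{Y^k}+\|v\|_{k+1}\qquad(k=0,n).$$

For $k=0$ this is classical [11, Ch. 9]. For $k=n$, let $\phi$ be supported in a small patch. By (F1), the freezing error is at most a small multiple of $\|\phi v\|_{n+2}$ plus $C_\phi\|v\|_{C^2}$, and $H^{n+1}\subset C^2$.

The same estimates hold along the segment joining $L$ to $\pm\Delta$. Thus $\mathcal L$ is Fredholm of index zero for both values of $k$. For $k=n$ it is injective, hence bijective. For $k=0$ its range is then dense, so it is again bijective. Interpolation gives (A3). The $H^2$ bound is now Theorem 3.3 with $\gamma=m$.

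**The $H^1$ bound.** Written in divergence form, $L:H^1_0\to H^{-1}$ has index zero. It is injective by $H^2$ regularity [11, Thm. 8.12]. Hardy's inequality gives $\|F\|_{H^{-1}}\lesssim\|\rho F\|_0$. These facts bound the first term in

$$\|e\|_1+\|\rho\nabla^2e\|_0\lesssim\|\rho Le\|_0+\|r_\partial\|_{H^{1/2}(\partial\Omega)}.$$

The second term is bounded by summing the scaled interior $H^2$ estimates for $a_{ij}\partial_{ij}$ over Whitney balls, applied on each ball to $e$ minus its mean.

We have $Le=r-Q(e)$ and, pointwise, $|Q(e)|\lesssim E(|e|+|\nabla e|+|\nabla^2e|)$. For small $E$ the contribution of $Q(e)$ can be absorbed. By (F3) and (3.5),

$$\|e\|_1+\|\rho\nabla^2e\|_0\lesssim\Sigma_{m,1}+\delta^{s-1/2}.$$

The $H^1$ bound follows from (3.6). Since $E\lesssim\delta^{1/2}$ and $\delta^{1/2}\Sigma_{m,1}\le\Sigma_{m,3/2}$, we also obtain

$$\|\rho Q(e)\|_0\lesssim\Sigma_{m,3/2}+\delta^s. \tag{3.7}$$

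**The $L^2$ bound.** Since $n>d/2+1$, the second derivatives of $a_{ij}$ lie in $L^p$ for some $p>d$. Hence $L^*-L$ is bounded from $H^1$ to $L^2$, and $L^*:H^2\cap H^1_0\to L^2$ has index zero. It is injective because $L$ is onto.

Solve $L^*\varphi=e$ with $\varphi\in H^2\cap H_0^1$. Then $\|\varphi\|_2\lesssim\|e\|_0$. The Hardy and trace inequalities give

$$\|\varphi/\rho\|_0\lesssim\|\varphi\|_2,\qquad \|\varphi\|_{0,\{0<\rho<R\}}\lesssim R^{3/2}\|\varphi\|_2.$$

Green's formula now yields

$$\|e\|_0^2\le\Big|\int_\Omega\varphi\,(r-Q(e))\Big|+C\|r_\partial\|_{L^2(\partial\Omega)}\|\varphi\|_2\lesssim\big(\Sigma_{m,3/2}+\|\rho Q(e)\|_0+\delta^s\big)\|e\|_0.$$

Apply (3.7) and (3.6). ∎

The Lipschitz stability assumed in [1] implies the injectivity used here. To see this, apply it to $u^\star+\theta v$ and $u^\star$, and let $\theta\to0$.

**Example 3.5 (Nonlinear Darcy flow).** Consider $-\operatorname{div}(\exp(a)\nabla u)+F(u)=f$ with Dirichlet data $g$. Suppose $a,f,g,F$ are smooth and $F'\ge0$. This includes the nonlinear examples and the experiment of [1, Secs. 3.2, 3.3 and 4.1]. The solution is unique and smooth on $\overline\Omega$, and the maximum principle shows that $L$ is injective. Theorem 3.4 therefore applies with $n=2s-4$ for every Matérn kernel with $\nu>2$.

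### 3.4. Lower Bounds

**Theorem 3.6.** Suppose Assumption 2.1 holds with $\tau=m$, and $\langle u^\star,v\rangle\ne0$ for some $v\in C_c^\infty(\Omega)$. For every $M\ge1$, every choice of at most $M$ interior points and finitely many boundary points, and every minimizer,

$$\|e\|_{H^\mu}\gtrsim M^{-2m/d}.$$

If $u^\star=\Psi*\psi$ with $0\ne\psi\in C_c^\infty(\Omega)$, the same lower bound holds in $L^2$.

When $s$ is an integer and $A=(1-\Delta)^s$, the nondegeneracy hypothesis says only that $(1-\Delta)^su^\star\not\equiv0$ in $\Omega$.

*Proof.* Along any sequence of minimizers, $\|e\|_0\to0$ implies $E\to0$, because $\|u^\dagger\|_{\mathcal U}\le\|u^\star\|_{\mathcal U}$. We may therefore assume that $E$ is below a small fixed constant.

**A test function.** By Lemma 3.1(ii) and (A3), there is $\varphi\in L^2_{\rm loc}(\Omega)$ such that

$$\langle u^\star,\mathcal L^{-1}(F,0)\rangle=\int\varphi F$$

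for all compactly supported $F\in H^m(\Omega)$. Taking $F=Lv$ shows that $\varphi\ne0$.

Choose a Lebesgue point $x_0$ with $\varphi(x_0)\ne0$. Fix a cube $G$ around it and $t\le1$ such that $G[11t]\subset\Omega$ and

$$\int_G|\varphi-\varphi(x_0)|\le c_1:=|\varphi(x_0)||G|/8.$$

Constants in this proof may depend on $G$ and $t$.

Divide $G$ into $\lceil(2M)^{1/d}\rceil^d$ equal open cubes. At least half contain no collocation point. On each such cube place a rescaled copy of a fixed smooth bump with values in $[0,1]$ and mean $1/2$. Their sum $F$ satisfies

$$\|F\|_0\lesssim1,\qquad \|F\|_m\lesssim M^{m/d},\qquad \Big|\int\varphi F\Big|\ge c_1.$$

**First variation.** Put $w=\mathcal L^{-1}(F,0)$ and $w^\dagger=\mathcal T'(u^\dagger)^{-1}(F,0)$. The curve $\theta\mapsto\mathcal S(r+\theta F,r_\partial)$ is feasible for small $|\theta|$, so $\langle u^\dagger,w^\dagger\rangle=0$.

Let $\chi$ be the $t$-cutoff of $G[8t]$, and let $u_1=\mathcal S((1-\chi)r,r_\partial)$. With $y=w-w^\dagger$,

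$$\int\varphi F=\langle u^\star,y\rangle-\langle u_1-u^\star,w^\dagger\rangle-\langle u^\dagger-u_1,w^\dagger\rangle. \tag{3.8}$$

The second term is $O(E)$ by Lemma 3.1(iii), since $\|w^\dagger\|_\mu\lesssim1$.

For the first term, (2.4) gives $\|y\|_\mu\lesssim E$. Apply Lemma 3.1(ii) to $\chi y$, with the operator $\mathcal L$, the set $G[9t]$ and the scale $t/8$. This gives $\langle u^\star,\chi y\rangle=O(E)$. Next, Lemmas 3.1(ii) and A.1, applied to $w$ and $w^\dagger$, show that $\|(1-\chi)y\|_s\lesssim1$. Lemma 3.1(i) at scale $E^{1/m}$ then gives $\langle u^\star,(1-\chi)y\rangle=O(E^{1/(2m)})$. If $E=0$, this holds because $y=0$.

For small $E$, the last term in (3.8) thus has modulus at least $c_1/2$. It is also at most $C\|\chi r\|_mM^{m/d}$. Lemma A.1 and Proposition 3.2 give

$$M^{-2m/d}\lesssim\|r\|^2_{m,G[10t]}\lesssim\|r\|_0\lesssim\|e\|_\mu.$$

The first inequality also gives $M^{-2m/d}\lesssim E^2$. If $u^\star=\Psi*\psi$, then (2.7) with $u_0=u_1=u^\star$ gives $E^2\lesssim|\int\psi e|\lesssim\|e\|_0$. ∎

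The boundary exponents in Theorem 3.4 cannot be raised either.

**Proposition 3.7.** Let $\Omega$ be the unit ball and $\mathcal P=\Delta$, with Dirichlet conditions. Let $s>2+d/2$ be an integer, $A=(1-\Delta)^s$ and $u^\star=(1-|x|^2)^s$. For every $\beta\in[0,1/2)$ and all small $h$, there are $(h,\beta)$-dense points such that

$$\|e\|_{H^2}\gtrsim\delta^{s-3/2},\qquad \|e\|_{H^1}\gtrsim\delta^{s-1/2},\qquad \|e\|_{L^2}\gtrsim\delta^s.$$

*Proof.* Put $t=\delta/2$. Take increasing finite point sets whose unions are dense in $\{|x|\le1-t\}$ and in $\partial\Omega$. They are eventually $(h,\beta)$-dense.

Since the problem is linear, $-e$ is the orthogonal projection of $u^\star$ onto the null space of the constraints. So $-e$ converges in $\mathcal U$ to the projection $-e_t$ of $u^\star$ onto

$$V_t=\{v\in\mathcal U:\ v|_{\partial\Omega}=0,\ \Delta v=0\text{ for }|x|<1-t\}.$$

It suffices to prove the bounds for $e_t$, which is radial by symmetry.

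The radial elements of $V_t$ have the form $v(x)=t^s\mathsf v((1-|x|)/t)$, where $\mathsf v\in H^s_{\rm loc}[0,\infty)$, $\mathsf v(0)=0$, and $\mathsf v$ is constant on $[1,\infty)$. The map $\mathsf v\mapsto\mathsf v^{(s)}$ is an isomorphism from these profiles onto $L^2(0,1)$.

Normalize $\|\mathsf v^{(s)}\|_{L^2}=1$. Then $v=O(t^s)$. Its derivatives of orders $1,\dots,s-1$ are $O(t)$ and are supported in the strip $\rho\le t$. In particular, its minimal extension has energy $O(t^2)$ outside $\Omega$. In the strip,

$$\nabla^sv=\mathsf v^{(s)}(-x/|x|)^{\otimes s}+O(t),\qquad \nabla^su^\star=2^ss!\,(-x/|x|)^{\otimes s}+O(t).$$

The minimal extension of $u^\star$ is its extension by zero. Hence, uniformly in $\mathsf v$,

$$\|v\|_{\mathcal U}^2=|\partial\Omega|\,t\,(1+O(t)),\qquad \langle u^\star,v\rangle=|\partial\Omega|\,t\Big(2^ss!\int_0^1\mathsf v^{(s)}+O(t)\Big).$$

The profile $\mathsf e_t$ of $e_t$ therefore satisfies $\mathsf e_t^{(s)}\to-2^ss!$ in $L^2(0,1)$ as $t\to0$. Thus $\mathsf e_t(y)\to2^s((-1)^s-(y-1)^s)$ in $H^s(0,1)$.

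It follows that $|e_t|\asymp t^s$ on the inner ball. For $j=1,2$, the $j$th radial derivative of $e_t$ has $L^2$ norm comparable to $t^{s+1/2-j}$. ∎

### 3.5. Rates in the Number of Collocation Points

**Corollary 3.8.** Suppose Assumption 2.1 holds. Put $q=m+\frac12$, and suppose $n/d\ne q/(d-1)$. For all large $M$ there is a set of at most $M$ collocation points, independent of the data, for which

$$\|e\|_{H^\mu}\lesssim M^{-\min\{n/d,\ q/(d-1)\}}.$$

In the setting of Theorem 3.4, the same statement holds in $L^2$ with $q=s$.

In particular, if $d=2$ and the hypotheses of Theorem 3.6 hold, the best $H^\mu$ error of (2.2) over all sets of $M$ points has exact order $M^{-m}$.

*Proof.* For $R\ge\delta$, the layer $\{R\le\rho<2R\}$ has an $hR^\beta$-net with $O(R(hR^\beta)^{-d})$ points. The strip $\{0<\rho<\delta\}$ and the boundary need $O(\delta^{1-d})$ points. Summing over dyadic layers gives $(h,\beta)$-dense sets with $O(h^{-d}+\delta^{1-d})$ points, provided $\beta\ne1/d$.

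Let $\beta_*=1-q/n$, which is less than $1/2$.

- If $n/d<q/(d-1)$, choose $\max(0,\beta_*)<\beta<1/d$. The number of points is $O(h^{-d})$ and the error is $O(h^n)$.
- Otherwise choose $1/d<\beta<\beta_*$. The number of points is $O(\delta^{1-d})$ and the error is $O(\delta^q)$.

For $d=2$ and $n=2m$ the first case applies, and Theorem 3.6 gives the matching lower bound. ∎

**Remark 3.9.** For second order problems in the plane, a Matérn kernel has $m=\nu-1$. Graded points thus achieve the exponent $\nu-1$ reported in [1, Sec. 4.1], for every $\nu>2$. Those experiments used uniformly random points. For such points, Theorem 3.4 with $\beta=0$ gives the $L^2$ exponent $\min\{\nu-1,(\nu+1)/2\}$, up to logarithms. This explains the observed rate for $\nu=5/2$, and part of the observed gain for larger $\nu$.

## 4. Conclusions

For smooth solutions of nonlinear elliptic problems, the error of minimum-norm collocation is bounded by an interior term of twice the order in [1] and a boundary layer term. Grading the points reduces the boundary term. In the plane this costs only a constant factor in the number of points, and it gives the best rate available with the given kernel.

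Compared with [1], we require ellipticity, a smooth boundary, a kernel satisfying (A1), and at least one additional derivative of the solution. Parametric problems are not covered, since they are not elliptic in the parameter. For $d\ge3$, we do not determine the best rate over all point sets when the boundary exponent is the smaller one in Corollary 3.8.

## Appendix A. Cutoff and Sampling Inequalities

Let $|V|_{k,B}$ be the Sobolev–Slobodeckij seminorm of order $k$ on $B$. Two properties follow from its definition.

- For balls $B_i$ of bounded overlap, $\sum_i|V|_{k,B_i}^2\lesssim|V|_{k,\mathbb R^d}^2$.
- For functions $V_i$ whose supports have bounded overlap, $|\sum_iV_i|^2_{k,\mathbb R^d}\lesssim\sum_i|V_i|^2_{k,\mathbb R^d}$.

We also use the Bramble–Hilbert lemma [6]. For real $k>0$ and the unit ball $B$, it gives a polynomial $p$ of degree less than $k$ with $\|V-p\|_{H^k(B)}\lesssim|V|_{k,B}$.

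**Lemma A.1.** Let $k\ge0$ and $0<t\le1$. Let $\zeta_j$ be $t$-smooth functions such that the sets $(\operatorname{supp}\zeta_j)[t]$ overlap at most twice. Suppose their intersections with $\Omega$ lie in an open set $D\subset\Omega$. Then

$$\sum_j\|\zeta_jv\|_k^2\lesssim\|v\|_{k,D}^2+t^{-2k}\|v\|_{0,D}^2.$$

The same holds with $\mathbb R^d$ in place of $\Omega$.

*Proof.* The case $k=0$ is clear. Otherwise let $V$ be an extension of $v|_D$ of least $H^k$ norm.

For each $j$, cover $\overline\Omega\cap\operatorname{supp}\zeta_j$ by balls $B_{ij}$ of radius $t$, centered in that set and of bounded overlap. Choose them with a $t$-smooth partition of unity $\phi_{ij}$ on that set, supported in the concentric balls of radius $3t/4$.

Each $B_{ij}\cap\Omega$ lies in $D$ and contains a ball of radius $ct$. Scale to the unit ball, and use Bramble–Hilbert and the equivalence of norms on polynomials. This gives

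$$|\phi_{ij}\zeta_jV|_{k,\mathbb R^d}\lesssim|V|_{k,B_{ij}}+t^{-k}\|v\|_{0,B_{ij}\cap\Omega}.$$

The function $\sum_i\phi_{ij}\zeta_jV$ extends $\zeta_jv$. Squaring and summing over $i$ and $j$ proves the claim. ∎

**Lemma A.2.** Let the points be $(h,\beta)$-dense with $h$ small, and let $\delta\le R\le4$. If $v\in H^m(\Omega)$ vanishes on $X_\Omega$, then

$$\|v\|_{0,\{0<\rho<R\}}\lesssim(hR^\beta)^m\|v\|_m.$$

If $v$ also vanishes on $\{\rho\ge R\}$, then $\|v\|_{m-\gamma}\lesssim(hR^\beta)^\gamma\|v\|_m$ for $0\le\gamma\le m$.

*Proof.* Put $\eta=hR^\beta\le R$, and let $V$ be the Stein extension of $v$. Consider $B=B(x,T\eta)$ with $0<\rho(x)<R$, where $T$ is a large constant.

For small $h$, the set $B\cap\Omega$ contains a ball $B'$ of radius $cT\eta$, with $c$ independent of $T$. Every point of $B'$ lies within $(1+T)^\beta\eta$ of $X_\Omega$. For large $T$, points of the concentric ball $B''$ of half the radius have such a neighbor in $B'$. Thus, for polynomials $p$ of degree less than $m$,

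$$\sup_B|p|+T\eta\sup_B|\nabla p|\le C\sup_{B''}|p|\le C\max_{X_\Omega\cap B'}|p|+C(1+T)^\beta\eta\sup_B|\nabla p|.$$

Fix $T$ so large that the last term is absorbed.

Bramble–Hilbert and Sobolev embedding give $p$ with $\|V-p\|_{L^\infty(B)}\lesssim\eta^{m-d/2}|V|_{m,B}$. Since $V=0$ on $X_\Omega$, it follows that $\|V\|_{0,B}\lesssim\eta^m|V|_{m,B}$. Summing squares over a cover of bounded overlap proves the first claim. The second follows by interpolation. ∎

## Appendix B. Proof of Lemma 3.1

### B.1. Regularity of the Minimal Extension

Let $U$ be the minimal extension of $u^\star$, and let $V\in H^{s+1}(\mathbb R^d)$ be any extension. Then $z=U-V$ vanishes in $\Omega$. Moreover, $(Az,v)=-(AV,v)$ for all $v\in H^s(\mathbb R^d)$ that vanish in $\Omega$.

Choose a finite smooth partition of unity $\phi_i$ on $\mathbb R^d$, with bounded derivatives, and put $z_i=\phi_iz$. Since the boundary is smooth, we can arrange that there are open cones $\Gamma_i$ such that $z_i(\cdot-y)$ vanishes in $\Omega$ for all small $y\in\Gamma_i$.

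The commutator $[A,\phi_i]$ has order $2s-1$ [23, Ch. VI]. Hence, for $v$ vanishing in $\Omega$,

$$(Az_i,v)=(F_i,v),\qquad F_i=[A,\phi_i]z-\phi_iAV\in H^{1-s}(\mathbb R^d).$$

Take $v=z_i(\cdot-y)-z_i$. Translation invariance of $A$ gives

$$(Av,v)=-2(Az_i,v)\lesssim\|v\|_{H^{s-1}(\mathbb R^d)}\lesssim|y|.$$

Every small $y$ is a difference of two elements of $\Gamma_i$ of length $O(|y|)$. Therefore $\|U(\cdot-y)-U\|_{s,\mathbb R^d}^2\lesssim|y|$ for all $y$.

Split $U$ at scale $t$. Averaging the last bound over $|y|<t$ gives the first estimate below, and summing that estimate over dyadic frequencies gives the second:

$$\|U^{\rm hi}\|_{s,\mathbb R^d}\lesssim t^{1/2},\qquad \|U^{\rm lo}\|_{s+\tau,\mathbb R^d}\lesssim t^{1/2-\tau}. \tag{B.1}$$

Pairing $AU^{\rm hi}$ and $AU^{\rm lo}$ with the Stein extension of $v\in\mathcal U$ proves (i).

### B.2. The Local Norm Estimates

We prove the first inequalities in (ii) and (iii) together, with the following notation.

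- For (ii), take $z=w$, $b=s$, $\mathcal Q=\bar L-L$ and $D_\sigma=\{x\in\Omega:\operatorname{dist}(x,G)>(1-\sigma)t\}$.
- For (iii), take the given $z$, and $b=s+\tau$, $\mathcal Q=Q$ and $D_\sigma=G[(6+\sigma)t]$.

In both cases $Lz=-\mathcal Q(z)$ on $D_1$. The function $\Phi(\sigma)=\|z\|_{b,D_\sigma}$ is bounded on $[0,1]$. In case (iii) this follows from (F2), since $f=\mathcal P(u^\star)\in H^n$.

Fix $\sigma<\sigma'$, and put $\ell=(\sigma'-\sigma)t/4$ and $\Lambda=\ell^{-\tau}\|z\|_{b-\tau}$. Split $z$ at scale $\ell$. Since $b-\tau\ge\mu$, (2.3) gives

$$\|z^{\rm lo}\|_b+\ell^{-b}\|z^{\rm hi}\|_0+\ell^{\mu-b}\|z^{\rm hi}\|_\mu\lesssim\Lambda. \tag{B.2}$$

Let $\zeta$ and $\zeta'$ be the $\ell$-cutoffs of $D_\sigma$ and $D_\sigma[2\ell]$. Put $y=\zeta'z^{\rm hi}$ and $\hat z=z^{\rm lo}+y$. Since $\Omega\cap D_\sigma[4\ell]\subset D_{\sigma'}$, Lemma A.1 gives

$$\|y\|_b+\|\hat z\|_b\lesssim\Phi(\sigma')+\Lambda,\qquad \|\hat z\|_{b-\tau}\lesssim\|z\|_{b-\tau}.$$

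By (2.4) in case (ii), and by (2.6) in case (iii),

$$\|\mathcal Q(\hat z)\|_{b-\mu}\lesssim\omega(\Phi(\sigma')+\Lambda).$$

We now estimate the three parts of $\mathcal L(\zeta y)$.

*Interior term.* On $\Omega\cap D_\sigma[2\ell]$ we have $\hat z=z$, and hence $Ly=Lz^{\rm hi}=-\mathcal Q(\hat z)-Lz^{\rm lo}$. Apply Lemma A.1, using the last expression for the $H^{b-\mu}$ norm and $Lz^{\rm hi}$ for the $L^2$ norm. With (B.2), this gives

$$\|\zeta Ly\|_{b-\mu}\lesssim\omega\Phi(\sigma')+\Lambda.$$

*Commutator.* By (F1), Lemma A.1 and interpolation, for every $\epsilon>0$,

$$\|[L,\zeta]y\|_{b-\mu}\lesssim\sum_{j=1}^\mu\big(\ell^{-j}\|y\|_{b-j}+\ell^{\mu-j-b}\|y\|_{\mu-j}\big)\le\epsilon\|y\|_b+C_\epsilon\ell^{-b}\|y\|_0.$$

*Boundary term.* In case (iii), $\zeta$ vanishes near $\partial\Omega$. In case (ii), both cutoffs equal one there and $\bar L_\partial\hat z=0$. Hence

$$L_\partial(\zeta y)=(L_\partial-\bar L_\partial)\hat z-L_\partial z^{\rm lo},$$

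and its $Z^m$ norm is $O(\omega\Phi(\sigma')+\Lambda)$.

Since $z=z^{\rm lo}+\zeta y$ on $D_\sigma$, (A3) yields

$$\Phi(\sigma)\le C(\omega+\epsilon)\Phi(\sigma')+C_\epsilon\Lambda,$$

with $C$ independent of small $\omega$ and $\epsilon$. Fix these so that $C(\omega+\epsilon)\le1/2$. Then (F4) gives $\Phi(0)\lesssim t^{-\tau}\|z\|_{b-\tau}$, as required.

### B.3. The Inner Product Estimates

For (ii), take $z=u^\star$ and $\eta=t^{1/2}$. For (iii), take the given $z$ and $\eta=\|z\|_s$. Put $\Lambda=t^{-\tau}\|w\|_{s-\tau}$. We must show that $|\langle z,w\rangle|\lesssim\eta\Lambda$.

Split $w$ at scale $t$, and let $\zeta_1$ be the $t$-cutoff of $G[2t]$. Write $w=w_1+w_2$, where

$$w_1=\zeta_1w^{\rm hi},\qquad w_2=w^{\rm lo}+(1-\zeta_1)w^{\rm hi}.$$

By (2.3), Lemma A.1 and the first inequality in (ii),

$$t^{-s}\|w_1\|_0+t^{-\tau}\|w_1\|_{s-\tau,\mathbb R^d}+\|w_2\|_s+t^{-\tau}\|w_2\|_{s-\tau}\lesssim\Lambda.$$

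Thus $|\langle z,w_2\rangle|\lesssim\eta\Lambda$, by (i) in the first case and by Cauchy–Schwarz in the second.

Let $U$ be the minimal extension of $z$, split at scale $t$. Then

$$\|U^{\rm hi}\|_{0,\mathbb R^d}\lesssim t^s\eta,\qquad \|U^{\rm lo}\|_{s+\tau,\mathbb R^d}+\|U^{\rm hi}\|_{s+\tau,G[6t]}\lesssim t^{-\tau}\eta.$$

In the first case this follows from (B.1) and (A2). In the second it follows from (2.3) and the first inequality in (iii).

Let $\zeta_2$ be the $t$-cutoff of $G[4t]$. Then

$$\langle z,w_1\rangle=\big(A(U^{\rm lo}+\zeta_2U^{\rm hi}),w_1\big)+\big(A((1-\zeta_2)U^{\rm hi}),w_1\big).$$

Lemma A.1 gives $\|U^{\rm lo}+\zeta_2U^{\rm hi}\|_{s+\tau,\mathbb R^d}\lesssim t^{-\tau}\eta$. Pairing with $w_1$ in $H^{s-\tau}(\mathbb R^d)$ bounds the first term by $C\eta\Lambda$.

In the second term, the supports of $(1-\zeta_2)U^{\rm hi}$ and $w_1$ are at least $t$ apart. Away from the origin, the convolution kernel of $A$ is $O(|x|^{-d-2s})$ [23, Ch. VI, §4]. Young's inequality bounds this term by

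$$Ct^{-2s}\|U^{\rm hi}\|_{0,\mathbb R^d}\|w_1\|_0\lesssim\eta\Lambda.$$

This completes the proof of Lemma 3.1. ∎
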